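# A short proof of the Argyros–Hilout convergence theorem for the secant method, with a corrected uniqueness statement

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of the semilocal convergence theorem of Argyros and Hilout (2014) for the secant method, under the same Lipschitz, center-Lipschitz and smallness conditions and with the same error bounds. Two linear identities show that the majorizing sequence consists of the left endpoints of nested intervals. This replaces the method of recurrent functions. The two uniqueness assertions of the theorem are false as printed. We give a counterexample and prove corrected versions.

*Keywords*: secant method; semilocal convergence; Banach space; majorizing sequence; center-Lipschitz condition; nested intervals

*MSC 2010*: 65H10, 65J15, 49M15

## 1. Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are Banach spaces, $\mathcal L(\mathcal X,\mathcal Y)$ is the space of bounded linear operators between them, and $\overline U(x,R)$ is the closed ball of radius $R$ about $x$. The set $\mathcal D\subseteq\mathcal X$ is convex, with interior $\mathcal D^0$. We seek a zero of an operator $F\colon\mathcal D\to\mathcal Y$ by the secant method

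$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n),\qquad n=0,1,\ldots, \tag{1.1}$$

where $x_{-1},x_0$ are given and $\delta F(x,y)\in\mathcal L(\mathcal X,\mathcal Y)$ approximates the Fréchet derivative of $F$.

The classical semilocal theory [7], [10], [12], [13] uses one Lipschitz constant $K$ and compares (1.1) with the secant iteration for a real quadratic. Argyros [1] also used a center-Lipschitz constant $K_0$. The majorizing sequence is then tighter, but it no longer comes from a quadratic, and the main difficulty is to prove that it converges. Argyros and Hilout addressed this with their method of recurrent functions [3], [4], [5]. A later refinement, based on restricted convergence regions, is in [2]. Simplified proofs of the one-constant Kantorovich theorem for Newton's method appear in [6], [8].

Our subject is the main result of [5], Theorem 2.11. Its proof rests on [5, Lemma 2.1], which bounds the majorizing sequence by geometric sums, encodes the resulting inequalities in polynomials $f_k$, relates $f_{k+1}$ to $f_k$ through a cubic, and passes to a limit function $f_\infty$. We know of no simpler earlier proof of this theorem.

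In the present paper all of those steps are replaced by one observation. To each term $t_n$ of the majorizing sequence we attach a number $u_n$, linear in $t_{n-1}$ and $t_n$. For an explicit constant $\rho$, the two main hypotheses of [5] say exactly that

$$u_2\leqslant\rho\qquad\text{and}\qquad u_1+u_2\leqslant2\rho,$$

and the recurrence shows that $u_{n-1}+u_n\leqslant2\rho$ implies $u_{n+1}\leqslant u_n$. The induction is then immediate.

We prove all assertions of [5, Theorem 2.11] on well-definedness, location, convergence and error bounds under the original hypotheses. Its two remaining assertions concern uniqueness and cannot be proved as printed, because they are false (Example 3.1). We replace them as follows.

* Uniqueness is claimed in $\overline U(x_0,t^\star)$, where $t^\star=\lim t_n$. We prove it in the closed ball of radius $(1-K_0d)/(2K_0)$ about $x_0$, where $d$ is the given bound on $\|x_0-x_{-1}\|$. This ball contains $x_0,x_1,\ldots$ and their limit.
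* Uniqueness is claimed in $\overline U(x_0,R)$ under a condition, [5, (2.59)], whose last inequality omits $R$. We prove it under the inequality that the argument in [5, (2.68)] actually uses.

The sequence $\{t_n\}$, the constant $\alpha$ below, and the aim of bounding the ratios of consecutive steps by $\alpha$ are taken from [5]. Passing from $\{t_n\}$ to $\{x_n\}$ is the standard majorant argument [9], [10], [12], which we include in full. Nested regions with radius proportional to the current step occur in Ostrowski's treatment of Newton's method [11], and related ideas underlie nondiscrete induction [13]. Normalizing the initial operator, and proving uniqueness by showing that the iterates tend to any given zero, are also familiar devices; see [8]. Our contribution is the proof of Lemma 2.1 and the correction of the uniqueness statement.

Section 2 contains the proof, and Section 3 the counterexample.

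## 2. Semilocal convergence analysis

We begin with the majorizing sequence. Fix $K,K_0,\eta>0$ and $d\geqslant0$, and put

$$\alpha=\frac{2K}{K+\sqrt{K^2+4K_0K}},\qquad \rho=\frac{1+K_0d}{2K_0}.$$

Thus $\alpha$ is the root in $(0,1)$ of

$$K_0\alpha^2=K(1-\alpha). \tag{2.1}$$

The sequence of [5] starts with $t_{-1}=0$, $t_0=d$, $t_1=d+\eta$. In terms of

$$h_n=t_n-t_{n-1},\qquad m_n=1-K_0(t_{n-1}+t_n-d)=K_0(2\rho-t_{n-1}-t_n),$$

it continues by

$$h_2=\frac{K_0(h_0+h_1)h_1}{m_1},\qquad h_{n+1}=\frac{K(h_{n-1}+h_n)h_n}{m_n}\quad(n\geqslant2). \tag{2.2}$$

In particular $m_1=1-K_0(d+\eta)$ and $t_2=(d+\eta)(1-K_0d)/m_1$. The hypotheses [5, (2.3)–(2.6)] are

$$K_0(d+2\eta)<1, \tag{2.3}$$

$$K_0(t_2+\eta)<1, \tag{2.4}$$

$$\frac{K(t_2-d)}{1-K_0(t_2+\eta)}\leqslant\alpha, \tag{2.5}$$

$$(1-\alpha)(1-K_0(d+\eta))(K_0(d+2\eta)-1)+2K_0^2(d+\eta)\eta\leqslant0. \tag{2.6}$$

We introduce

$$u_n=t_n+\frac{\alpha}{1-\alpha}\,h_n .$$

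This is the point that the sequence would approach if each step after $h_n$ were exactly $\alpha$ times the preceding one.

**Lemma 2.1.** *Assume (2.3)–(2.6). Then $\{t_n\}$ is well defined, $h_n>0$ and $m_n>0$ for $n\geqslant1$, and*

$$u_{n+1}\leqslant u_n\leqslant\rho\qquad(n\geqslant2).$$

*Consequently, $t_n$ increases to a limit $t^\star\leqslant\rho$.*

*Proof.* The definitions and (2.1) give the identities

$$\alpha K_0\,(2\rho-u_{n-1}-u_n)=\alpha m_n-K(h_{n-1}+h_n), \tag{2.7}$$

$$(1-\alpha)(u_n-u_{n+1})=\alpha h_n-h_{n+1}. \tag{2.8}$$

We show by induction on $n\geqslant2$ that

$$h_{n-1},h_n>0,\qquad u_{n-1}+u_n\leqslant2\rho,\qquad u_n\leqslant\rho. \tag{2.9}$$

Let $n=2$. By (2.3), $m_1>0$ and hence $h_2>0$. Conditions (2.4) and (2.5) say that $m_2>0$ and $K(h_1+h_2)\leqslant\alpha m_2$, so $u_1+u_2\leqslant2\rho$ by (2.7). Since $u_2=d+\eta+h_2/(1-\alpha)$, the left side of (2.6) equals $2K_0(1-\alpha)m_1(u_2-\rho)$. Hence $u_2\leqslant\rho$.

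Now assume (2.9). By (2.7), $0<K(h_{n-1}+h_n)\leqslant\alpha m_n$, so (2.2) gives $0<h_{n+1}\leqslant\alpha h_n$. By (2.8), $u_{n+1}\leqslant u_n\leqslant\rho$, and (2.9) follows for $n+1$.

Finally, $t_n<u_n\leqslant\rho$ for $n\geqslant2$, so the increasing sequence $\{t_n\}$ converges to some $t^\star\leqslant\rho$. $\square$

Next we recall the class of problems considered in [5].

**Definition 2.2.** Let $K,K_0,\eta>0$ and $d\geqslant0$ satisfy (2.3)–(2.6). We write $(F,x_{-1},x_0)\in\mathcal C(K,K_0,\eta,d)$ when the following conditions hold.

$(\mathcal A_1)$ $F$ maps $\mathcal D$ into $\mathcal Y$.

$(\mathcal A_2)$ $x_{-1},x_0\in\mathcal D^0$ and $\|x_0-x_{-1}\|\leqslant d$.

$(\mathcal A_3)$ $F$ is Fréchet-differentiable on $\mathcal D^0$, and $\delta F\colon\mathcal D^0\times\mathcal D^0\to\mathcal L(\mathcal X,\mathcal Y)$ is such that $A=\delta F(x_{-1},x_0)$ has a bounded inverse. Moreover, $\|A^{-1}F(x_0)\|\leqslant\eta$ and, for all $x,y,z\in\mathcal D^0$,

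$$\|A^{-1}(\delta F(x,y)-F'(z))\|\leqslant K(\|x-z\|+\|y-z\|), \tag{2.10}$$

$$\|A^{-1}(\delta F(x,y)-F'(x_0))\|\leqslant K_0(\|x-x_0\|+\|y-x_0\|). \tag{2.11}$$

$(\mathcal A_4)$ $\overline U(x_0,t^\star)\subseteq\mathcal D_c$, where $\mathcal D_c$ is the set of points of $\mathcal D$ at which $F$ is continuous.

If $F$ is differentiable on all of $\mathcal D$, as in the introduction of [5], then $\mathcal D_c=\mathcal D$. We can now state the main result.

**Theorem 2.3.** *Let $(F,x_{-1},x_0)\in\mathcal C(K,K_0,\eta,d)$, and put $\beta=\|A^{-1}(F'(x_0)-A)\|$.*

(a) *The sequence $\{x_n\}$ $(n\geqslant-1)$ given by (1.1) is well defined, lies in $\overline U(x_0,t^\star)$, and converges to a zero $x^\star\in\overline U(x_0,t^\star-d)$ of $F$. For all $n\geqslant0$,*

$$\|x_n-x_{n-1}\|\leqslant t_n-t_{n-1},\qquad \|x_n-x^\star\|\leqslant t^\star-t_n. \tag{2.12}$$

(b) *The point $x^\star$ is the only zero of $F$ in $\mathcal D_c\cap\overline U(x_0,R)$ in each of the following cases:*

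* (i) $R=\rho-d=(1-K_0d)/(2K_0)$, *a radius that is at least $t^\star-d$;*
* (ii) $R\geqslant t^\star-d$ *and* $K_0(t^\star-d+R)+\beta<1$.

*Proof.* Replacing $F$ and $\delta F$ by $A^{-1}F$ and $A^{-1}\delta F$ changes neither the iterates nor the zeros, so we may assume $A=I$. By (2.10), $\delta F(z,z)=F'(z)$ and $F'$ is Lipschitz on $\mathcal D^0$. By (2.11), $\beta\leqslant K_0d$ and

$$\|\delta F(x,y)-I\|\leqslant\beta+K_0(\|x-x_0\|+\|y-x_0\|). \tag{2.13}$$

Let $w,x\in\mathcal D^0$ and $y\in\mathcal D_c$. The points $z_\theta=x+\theta(y-x)$, $0\leqslant\theta<1$, lie in $\mathcal D^0$, and $F(y)-F(x)=\int_0^1F'(z_\theta)(y-x)\,\mathrm d\theta$. By (2.13) and (2.10),

$$\|F'(z_\theta)-I\|\leqslant\beta+2K_0\big((1-\theta)\|x-x_0\|+\theta\|y-x_0\|\big),$$

$$\|F'(z_\theta)-\delta F(w,x)\|\leqslant K\big(\|x-w\|+2\theta\|y-x\|\big).$$

Integration gives

$$\|F(y)-F(x)-(y-x)\|\leqslant\big(\beta+K_0\|x-x_0\|+K_0\|y-x_0\|\big)\|y-x\|, \tag{2.14}$$

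$$\|F(y)-F(x)-\delta F(w,x)(y-x)\|\leqslant K\big(\|x-w\|+\|y-x\|\big)\|y-x\|. \tag{2.15}$$

(a) We have $\|x_j-x_{j-1}\|\leqslant h_j$ for $j=0,1$. Suppose that the iterates are defined and satisfy this bound for $0\leqslant j\leqslant n$, where $n\geqslant1$. For these $j$ we have $\|x_j-x_0\|\leqslant t_j-d<t^\star$, so $x_j\in\mathcal D^0$ by $(\mathcal A_4)$. By (1.1),

$$F(x_n)=F(x_n)-F(x_{n-1})-\delta F(x_{n-2},x_{n-1})(x_n-x_{n-1}).$$

Apply (2.14) if $n=1$ and (2.15) if $n\geqslant2$. In view of (2.2), both give

$$\|F(x_n)\|\leqslant m_nh_{n+1}. \tag{2.16}$$

By (2.13), $\|\delta F(x_{n-1},x_n)-I\|\leqslant1-m_n<1$. The Neumann series shows that $\delta F(x_{n-1},x_n)$ has an inverse of norm at most $1/m_n$. Thus $x_{n+1}$ is defined and $\|x_{n+1}-x_n\|\leqslant h_{n+1}$, which completes the induction.

Summing these bounds shows that $\{x_n\}$ is Cauchy and that its limit $x^\star$ satisfies (2.12). In particular $\|x^\star-x_0\|\leqslant t^\star-d$. Also $\|x_{-1}-x_0\|\leqslant d\leqslant t^\star$, so all iterates lie in $\overline U(x_0,t^\star)$. Since $m_n\leqslant1$ and $h_n\to0$, (2.16) and the continuity of $F$ at $x^\star$ give $F(x^\star)=0$.

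(b) Let $y\in\mathcal D_c\cap\overline U(x_0,R)$ be a zero of $F$, and put $\gamma_n=1-\beta-K_0(t_n-d+R)$. For $n\geqslant2$, (2.14) with $x=x_n$, together with (2.16), yields

$$\gamma_n\|y-x_n\|\leqslant\|F(x_n)\|\leqslant K(h_{n-1}+h_n)h_n.$$

In case (i), the bound $\beta\leqslant K_0d$, Lemma 2.1 and (2.1) give

$$\gamma_n\geqslant K_0(\rho-t_n)\geqslant K_0(u_n-t_n)=Kh_n/\alpha,$$

so $\|y-x_n\|\leqslant\alpha(h_{n-1}+h_n)$. In case (ii), $\gamma_n$ is bounded below by a positive constant. In both cases $x_n\to y$, and therefore $y=x^\star$. $\square$

**Remark 2.4.**

(a) The nested intervals $[t_n,u_n]$ give $\|x_n-x^\star\|\leqslant\alpha h_n/(1-\alpha)$ for $n\geqslant2$. They also give $t^\star\leqslant u_2=t_1+h_2/(1-\alpha)$, which is smaller than the bound $t^{\star\star}=t_1+t_2/(1-\alpha)$ of [5, (2.8)].

(b) Uniqueness in $\overline U(x_0,t^\star)$ does hold if $K_0(2t^\star-d)+\beta<1$, and so in particular if $2K_0t^\star<1$. This is case (ii) with $R=t^\star$. By case (i), it also holds whenever $d=0$.

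(c) The induction in Lemma 2.1 may start at any index $N\geqslant2$, in the spirit of [5, Lemmas 2.3 and 2.4]. Hence Theorem 2.3 remains true, with the same proof, if (2.3)–(2.6) are replaced by

$$m_1,\ldots,m_{N-1}>0,\qquad u_{N-1}+u_N\leqslant2\rho,\qquad u_N\leqslant\rho.$$

## 3. A numerical example

The following example shows that the uniqueness assertions had to be changed.

**Example 3.1.** Let $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$ and

$$F(x)=\Big(x+\frac1{20}\Big)\Big(x+\frac15\Big),\qquad \delta F(x,y)=x+y+\frac14,\qquad x_{-1}=\frac34,\quad x_0=0.$$

Here $\delta F$ is the ordinary divided difference and $A=1$. Conditions $(\mathcal A_1)$–$(\mathcal A_4)$ hold with $K=K_0=1$, $d=3/4$ and $\eta=1/100$. We find

$$\alpha=\frac{\sqrt5-1}2,\qquad\rho=\frac78,\qquad t_2=\frac{19}{24},\qquad\beta=\frac34.$$

The left sides of (2.3), (2.4) and (2.5) are $77/100$, $481/600$ and $25/119$, so these conditions hold. Since $\alpha<2/3$, the left side of (2.6) is less than $-0.0184+0.0152<0$. Thus $(F,x_{-1},x_0)\in\mathcal C(1,1,1/100,3/4)$.

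By Theorem 2.3, $|x^\star|\leqslant\rho-d=1/8$, so $x^\star=-1/20$. For this monic quadratic,

$$F(x_n)=(x_n-x_{n-1})(x_n-x_{n-2})\qquad(n\geqslant1),\qquad \delta F(d-t_{n-1},d-t_n)=m_n.$$

Induction therefore gives $x_n=d-t_n$, and so $t^\star=4/5$. We draw three conclusions.

(a) Both zeros of $F$ lie in $\overline U(x_0,t^\star)$. This contradicts the first uniqueness assertion of [5, Theorem 2.11].

(b) The second assertion claims uniqueness in $\overline U(x_0,R)$ whenever

$$\overline U(x_0,R)\subseteq\mathcal D,\qquad R\geqslant t^\star-d,\qquad K_0(t^\star-d+\beta)<1.$$

Here $K_0(t^\star-d+\beta)=4/5$, so these conditions hold for every $R\geqslant1/20$. Uniqueness nevertheless fails for $R\geqslant1/5$.

(c) The strict inequality in case (ii) of Theorem 2.3 reads $R<1/5$, and the second zero lies at distance exactly $1/5$ from $x_0$. That inequality therefore cannot be replaced by a non-strict one.

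## Conclusion

Under the hypotheses of Argyros and Hilout, the intervals $[t_n,u_n]$, $n\geqslant2$, are nested. This fact follows from the two identities (2.7) and (2.8), and it yields their convergence theorem and error bounds without recurrent functions. It also gives uniqueness within the closed ball of radius $(1-K_0d)/(2K_0)$ about $x_0$. Uniqueness in $\overline U(x_0,t^\star)$ requires an additional assumption.
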